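# How Many Closest Fair Clusterings Does $k$-Median Consensus Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Fair $k$-median consensus clustering* summarizes $m$ clusterings of a dataset by $k$ fair ones. Chakraborty, Chatterjee, Das and Nguyen [AAMAS'26] reduce it, for any fairness constraint, to a $\gamma$-approximation algorithm for *closest fair clustering*. Their reduction improves the ratio from $\gamma+2$ to $\gamma+1.92$, but raises the number of calls to this algorithm from linear to cubic.

We determine the price of beating $\gamma+2$. For deterministic reductions that achieve $\gamma+2-\varepsilon$ for every $\gamma$, the optimal number of calls is
$$k^{\,1+(1+o(1))/\log_2(1/\varepsilon)}$$
up to polylogarithmic factors, where $o(1)$ vanishes as $\varepsilon\to0$. The guarantee $\gamma+1.92$ needs $\Omega(k^{5/4})$ calls. Ratios below $\gamma+3/2$ need $\Omega(k^2)$ calls when $\gamma\ge2$, and ratios below $\gamma+49/48$ need $\Omega(k^3)$ calls for every $\gamma$. We also prove superlinear bounds for randomized reductions. All the lower bounds allow adaptive calls and unlimited time and memory.

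## 1 Introduction

Consensus clustering asks for a partition of a dataset that disagrees as little as possible with $m$ given partitions. Its $k$-median version asks for $k$ representative partitions and charges each input its distance to the nearest one. When the points are people, one may also require every output cluster to satisfy a fairness constraint, such as the proportional representation of Chierichetti et al. [11].

There are many notions of fairness, so it is useful to confine the constraint to one subroutine. This subroutine receives a clustering and returns a fair clustering that is closest to it up to a factor $\gamma$. Applying it to every input gives ratio $\gamma+2$ with $m$ calls. This was shown for $k=1$ in [7], and the argument extends to any $k$.

Chakraborty, Chatterjee, Das and Nguyen [6] went below this ratio. They fit a clustering to the majority vote of each triple of inputs and apply the subroutine to these clusterings too. The result is a deterministic $(\gamma+1.92)$-approximation, for every $k$ and $\gamma$, with $\Theta(m^3)$ calls. Their randomized streaming algorithm has ratio $1.0151\gamma+1.99951$ and makes $k^3\operatorname{polylog}(mn)$ calls.

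Each call solves a constrained optimization problem on the whole dataset. Could a better framework beat $\gamma+2$ with a nearly linear number of calls? We show that no deterministic framework can, and we find the asymptotically exact trade-off.

### 1.1 Our Contribution

**The Optimal Exponent.** Let $a(\varepsilon)$ be the infimum of all $a$ with the following property: for every $\gamma\ge1$, some deterministic reduction achieves ratio $\gamma+2-\varepsilon$ with $O(k^a\operatorname{polylog}(mn))$ calls. Here $n$ is the number of points, and hidden constants may depend on $\gamma$ and $\varepsilon$. Logarithms are in base 2.

**Theorem 1.** *As $\varepsilon\to0$,*
$$a(\varepsilon)=1+\frac{1+o(1)}{\log(1/\varepsilon)}.$$
*For the guarantee $\gamma+1.92$ of [6], we have $a(0.08)\ge5/4$.*

Thus every exponent above 1 suffices to beat $\gamma+2$ by a constant, and exponent 1 does not. The algorithm makes its calls non-adaptively, while the lower bound allows adaptivity.

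**Further Lower Bounds.** The sharp lower bound in Theorem 1 takes $\gamma$ to be a large constant. We also prove bounds for small $\gamma$, for better ratios, and for randomized reductions.

- For each fixed $\gamma\ge1$, deterministic reductions need $k^{1+\Omega(\varepsilon)}$ calls for ratio $\gamma+2-\varepsilon$.
- They need $\Omega(k^2)$ calls to beat $\gamma+3/2$ when $\gamma\ge2$, and $\Omega(k^3)$ calls to beat $\gamma+49/48$ for any $\gamma$.
- Randomized reductions need $\Omega(k^2)$ calls to beat $\gamma+49/48$. For $\gamma=1$, they need $k^{1+\Omega(\varepsilon/\log(1/\varepsilon))}$ calls for ratio $3-\varepsilon$.

The hard instances have $m=\Theta(k)$, so the same bounds hold in terms of $m$. The hard constraints are conditions on individual clusters, as in [6], but they are built for the proof. The bounds therefore concern generic reductions, and not algorithms tailored to one fairness notion.

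**Framework Overview.** For the lower bounds, we choose inputs that can be divided into small groups in many ways. Each possible group has a good center, and the centers of one secret division are declared fair. Every other fair clustering carries a penalty. We show that one call gives information about only a small fraction of the possible centers. In the sharp instance, the inputs are the subspaces of $\mathbb F_2^d$ of codimension $j$, and the centers are perturbed subspaces of codimension $j+1$.

For the upper bound, a group needs a center other than an input only when its members deviate from that center on nearly disjoint sets of pairs. An entropy argument shows that roughly $m^{1+1/\log(1/\varepsilon)}$ clusterings come close to all such centers. We find them by two rounds of cluster fitting and a greedy cover.

### 1.2 Other Related Works

Aggregating a few inputs at a time was used for the Ulam median in [8] and for fair rank aggregation in [9]. Carmel, Das and Nguyen [5] extended it to several weighted ranking distances. Without constraints and for $k=1$, the ratio $4/3$ of Ailon, Charikar and Newman [2] was recently improved to $1.21$ [3]. We know of no earlier superlinear lower bound on the number of closest fair clustering calls.

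Our candidate list is related to Matoušek's approximate centroid sets [15]. The set system in Section 4.1 is of the kind used for clustering hardness in [12]. Bounding the number of large Fourier coefficients by Parseval's identity is standard in list decoding [14]. Inequality (4) is a strong data processing inequality in the sense of Ahlswede and Gács [1].

## 2 Preliminaries

We identify a graph on an $n$-point set $V$ with a 0/1 vector indexed by pairs, and a clustering with the graph of its co-clustered pairs. We write $\operatorname{dist}$ for Hamming distance and $\operatorname{Maj}$ for coordinatewise majority, with ties broken towards 0.

**Definition 2.1 (Fair $k$-Median Consensus Clustering).** A constraint is a property of subsets of $V$. A clustering is *fair* if all its clusters have the property. Given clusterings $x_1,\dots,x_m$, the goal is to find fair clusterings $f_1,\dots,f_k$ minimizing $\sum_i\min_j\operatorname{dist}(x_i,f_j)$. The minimum is $\mathrm{OPT}$.

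**Definition 2.2 (Reduction).** A *$\gamma$-oracle* maps each clustering $z$ to a fair clustering $z'$ such that $\operatorname{dist}(z,z')\le\gamma\operatorname{dist}(z,f)$ for all fair $f$. A *reduction* knows the inputs, $k$ and $\gamma$, and accesses the constraint only through the oracle. It has *ratio $r$* if, for every constraint and every $\gamma$-oracle for it, it returns $k$ fair clusterings of cost at most $r\cdot\mathrm{OPT}$. A randomized reduction must do so with probability at least $2/3$.

We use four known results.

**Fact 2.3 ([10]).** *A deterministic polynomial-time algorithm maps each graph $G$ to a clustering $\operatorname{Fit}(G)$ whose distance from $G$ is at most 4 times the minimum possible. Hence $\operatorname{dist}(\operatorname{Fit}(G),f)\le5\operatorname{dist}(G,f)$ for every clustering $f$.*

A *bad triangle* of a graph is a set of three vertices spanning exactly two edges.

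**Fact 2.4 ([2], analysis of the pivot algorithm).** *For every graph $G$, some clustering has distance from $G$ at most three times the maximum value of a fractional packing of bad triangles, in which each pair has capacity 1. Hence, if a set of $b$ pairs meets every bad triangle, some clustering is within distance $3b$ of $G$.*

**Fact 2.5 ([16]).** *Fix $s$. If an $s$-uniform hypergraph is $D$-regular and any two vertices lie in $o(D)$ common edges, then its edges can be partitioned into $(1+o(1))D$ matchings.*

**Fact 2.6 ([4]; see also [13]).** *Fix $\delta>0$. Every finite set in Euclidean space has a positively weighted subset of size $O(k\operatorname{polylog}k)$ that preserves the $k$-means cost of every $k$ centers within a factor $1\pm\delta$.*

On 0/1 vectors, $\operatorname{dist}$ is squared Euclidean distance, so Fact 2.6 applies to our objective.

## 3 Lower Bounds: A Generic Hiding Framework

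In this section we reduce the following theorem to the construction of certain set systems.

**Theorem 2.** *Fix parameters as in one row of the table, and fix $r<\gamma+b$. For infinitely many $k$ there are inputs with $m=\Theta(k)$ and $n=k^{O(1)}$ on which every deterministic reduction of ratio $r$ needs $\Omega(k^a)$ calls. Every randomized reduction of ratio $r$ needs $\Omega(k^{a-1})$ calls.*

| | Parameters | $b$ | $a$ |
|---|---|---|---|
| (i) | $\gamma\ge1$, integer $s\ge3$ | $2-2/s$ | $1+\frac1{s-1}$ |
| (ii) | $\gamma\ge3$, integer $j\ge1$, $s=2^{j+1}-1$ | $\dfrac{2-2/s}{1+(s-2)/\gamma}$ | $1+\frac1j$ |
| (iii) | $\gamma\ge2$ | $3/2$ | $2$ |
| (iv) | $\gamma\ge1$ | $49/48$ | $3$ |

Let $\Omega$ be a finite set and let $0<w\le1$. For $z,q\in[0,1]^\Omega$, put
$$\Delta(z,q)=w\sum_{\omega\in\Omega}\big(z_\omega(1-q_\omega)+q_\omega(1-z_\omega)\big).$$
We identify sets with their indicator vectors. When one argument is a set, $\Delta$ is $w$ times the $\ell_1$ distance.

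**Definition 3.1 (Hiding Family).** Fix constants $\gamma,s,R,K,a,b$, with $R\ge1$. A *hiding family* consists, for infinitely many $m$, of:

- a set $\Omega$ and a weight $w$, with $|\Omega|$ and $1/w$ polynomial in $m$;
- a family $\mathcal X$ of $m$ subsets of $\Omega$;
- an $s$-uniform hypergraph $\mathcal E$ on $\mathcal X$, with a vector $q_c\in[0,1]^\Omega$ for each edge $c$;
- a function $\varphi:[0,1]^\Omega\to[0,K]$.

These must satisfy four conditions.

**(H1)** $\mathcal E$ is $D$-regular for some $D$, and any two vertices lie in $o(D)$ common edges.

**(H2)** $\Delta(X,q_c)=R$ if $X\in c$, and $\Delta(X,q_c)\le K$ for all $X\in\mathcal X$.

**(H3)** For every $\eta>0$ and every $z$, all but an $O_\eta(m^{-a})$ fraction of the edges satisfy $\Delta(z,q_c)\ge R+\varphi(z)-\eta$. We say that $z$ *exposes* the other edges.

**(H4)** For $k=\lfloor m/s\rfloor$ and any $z_1,\dots,z_k$,
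$$\sum_{X\in\mathcal X}\min_i\big(\Delta(X,z_i)+\gamma\varphi(z_i)\big)\ge bRm.$$

**Lemma 3.2.** *If a hiding family exists, the conclusion of Theorem 2 holds for its parameters $\gamma,a,b$.*

**Description of the instance.** Fix a small $\eta>0$, and let $m$ be large. Put $t=m|\Omega|$, $\lambda=t/w$ and $B=\Omega\times[t]$. The *profile* of $Z\subseteq B$ is the vector $z$ in which $z_\omega$ is the fraction of $\{\omega\}\times[t]$ lying in $Z$. Define
$$\theta(Z)=\lfloor\gamma\lambda(R+\varphi(z)-2\eta)\rfloor-1.$$

The ground set is a disjoint union $V=A\cup B\cup W$, where
$$|W|=\lceil\gamma\lambda(R+K)\rceil,\qquad N=|B|+|W|,\qquad |A|=H=4N^2.$$
Thus $n=H+N=(1+o(1))H$ is polynomial in $m$.

For $Y\subseteq B$, let $C(Y)$ consist of the cluster $A\cup Y$ and singletons. The inputs are $C_X=C(X\times[t])$ for $X\in\mathcal X$, and $k=\lfloor m/s\rfloor$.

A cluster is *major* if it contains more than half of $A$. A clustering has at most one major cluster. We use two constraints.

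- The *base constraint* accepts every non-major cluster, and every major cluster $S$ with $|S\cap W|\ge\theta(S\cap B)$.
- Given a collection of *planted* sets $Y\subseteq B$, the *planted constraint* additionally accepts the clusters $A\cup Y$.

The *base oracle* returns a closest base-fair clustering. The *planted oracle* returns the same answer whenever that answer is valid for a $\gamma$-oracle of the planted constraint. Otherwise it returns a closest fair clustering. Ties are broken by a fixed order.

**Analyzing the instance.** Moving one point changes fewer than $n$ pairs. Hence
$$\operatorname{dist}(C(Y),C(Y'))\le n\,|Y\triangle Y'|.\tag{1}$$

Conversely, suppose that $C$ has a major cluster $S$ and that $C'$ has the cluster $A\cup Y$. Then
$$\operatorname{dist}(C,C')\ge H\,|(S\setminus A)\triangle Y|.\tag{2}$$
To see this, put $p=|S\cap A|$ and $e=|(S\setminus A)\triangle Y|$, so that $e\le N\le p$. The clusterings disagree on every pair between $S\cap A$ and $S\triangle(A\cup Y)$. The number of these pairs is $p(H-p+e)\ge e(H-p)+pe=He$.

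**Claim 3.3.** *For every base-fair $C$ there is a vector $z$ such that, for all $X\in\mathcal X$,*
$$\operatorname{dist}(C,C_X)\ge H\lambda\big(\Delta(X,z)+\gamma\varphi(z)+\gamma R-3\gamma\eta\big).$$

*Proof.* If $C$ has a major cluster $S$, let $Z=S\cap B$ and let $z$ be its profile. By (2), the distance is at least $H(\lambda\Delta(X,z)+\theta(Z))$.

Otherwise $C$ separates at least $H^2/4\ge HN$ pairs inside $A$, so the same bound holds with $Z=\varnothing$. In both cases $\theta(Z)\ge\gamma\lambda(R+\varphi(z)-3\eta)$ for large $m$. ∎

A query without a major cluster is base-fair, and both oracles return it unchanged. For a query with major cluster $S$, we write $Z=S\cap B$ and let $z$ be its profile. Such a query *exposes* the edges that $z$ exposes.

**Claim 3.4.** *Let $C$ be a query with a major cluster, and suppose that*
$$|Z\triangle Y|\ge\lambda(R+\varphi(z)-2\eta).\tag{3}$$
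*Then the base answer is within distance $\gamma\operatorname{dist}(C,C')$ of $C$ for every $C'$ having the cluster $A\cup Y$. If (3) holds for all planted $Y$, the two oracles agree on $C$.*

*Proof.* Moving at most $\theta(Z)\le N$ points of $W$ into $S$ makes $C$ base-fair. So the distance to the base answer is at most
$$\theta(Z)(H+N)\le(\theta(Z)+1)H\le\gamma H|Z\triangle Y|\le\gamma\operatorname{dist}(C,C'),$$
where the last step uses (2). The second assertion follows because every fair clustering is either base-fair or has a cluster $A\cup Y$ with $Y$ planted. ∎

*Proof of Lemma 3.2.* Consider a deterministic reduction making $Q\le c_0m^a$ calls, for a small constant $c_0>0$. Run it with the base oracle. Its outputs must be base-fair. By Claim 3.3 and (H4), they cost at least
$$H\lambda m\big((\gamma+b)R-3\gamma\eta\big).$$
We now plant a better solution without changing this run.

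Partition $\mathcal E$ into matchings using Fact 2.5, and choose one matching $M$ uniformly. Since $|\mathcal E|=mD/s$, the expected number of uncovered vertices is $o(m)$. There are at least $D$ matchings, so each edge lies in $M$ with probability at most $1/D$.

By (H3), the expected number of edges of $M$ exposed during the run is $O_\eta(Qm^{1-a})$. This is at most $\eta m/s$ when $c_0$ is small. Deleting these edges shows that some matching $M'$ of unexposed edges covers all but $2\eta m$ vertices. It has at most $k$ edges.

For each $c\in M'$, plant a random set $Y_c$ that contains each $(\omega,i)\in B$ independently with probability $(q_c)_\omega$. For a fixed $Z$ with profile $z$, the mean of $|Z\triangle Y_c|$ is $\lambda\Delta(z,q_c)$. By Hoeffding's inequality, a deviation above $\eta\lambda$ has probability at most $2e^{-2\eta^2m}$. We can therefore fix the planted sets so that no such deviation occurs for any query or input.

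Now (3) holds for every query with a major cluster and every planted set. By Claim 3.4, the reduction has the same run and the same outputs with the planted oracle. However, (1) and (H2) show that the fair clusterings $C(Y_c)$ cost at most
$$n\lambda m(R+\eta+2\eta K).$$
The ratio of the two costs exceeds $r$ when $\eta$ is small and $m$ is large.

For a randomized reduction with $Q\le c_0m^{a-1}$, plant sets for all edges of the random matching $M$, independently of the reduction's coins. The base run has base-fair outputs with probability at least $2/3$. For small $c_0$, it exposes an edge of $M$ with probability at most $0.01$. The covering and concentration bounds hold with probability $1-o(1)$. So the planted run fails with probability above $1/2$, and the same is true for some fixed choice of planted sets. ∎

## 4 Hard Instances for $k$-Median Fair Consensus Clustering

We prove Theorem 2 by constructing a hiding family for each row. Write
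$$\rho(z)=\min\Big\{2,\ \min_{X\in\mathcal X}\Delta(X,z)\Big\}.$$

**Observation 4.1.** *Suppose that distinct members of $\mathcal X$ are at $\Delta$-distance at least 2, and that $\gamma\varphi\ge\rho$. Then (H4) holds with $b=(2-2/s)/R$.*

*Proof.* By the triangle inequality, $\Delta(X,z)+\rho(z)\ge2$ for all $X$ except possibly one nearest to $z$. So at least $m-k$ terms in (H4) are at least 2. ∎

### 4.1 Subsets: Row (i)

Let $\Omega=[d]$ and $w=1$, and let $\mathcal X$ consist of the $(s-1)$-subsets. Each $s$-set $Y$ defines an edge $c$, consisting of its $s$ subsets in $\mathcal X$, with $q_c=Y$. Put $\varphi=\rho$.

The degree is $d-s+1$, and two vertices share at most one edge. Condition (H2) holds with $R=1$ and $K=2s$. Observation 4.1 gives (H4).

For (H3), if $\sum_\omega z_\omega>s+3$, then $\Delta(z,Y)>3$ for all $Y$ and nothing is exposed. Otherwise at most $2(s+3)/\eta$ coordinates of $z$ exceed $\eta/2$. So all but $O_\eta(1)$ sets $Y$ contain an $\omega$ with $z_\omega\le\eta/2$. For those sets,
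$$\Delta(z,Y)=\Delta(z,Y\setminus\{\omega\})+1-2z_\omega\ge1+\rho(z)-\eta.$$
There are $\Theta(m^{s/(s-1)})$ edges, which proves (H3).

### 4.2 Subspaces: Row (ii)

Let $\Omega=\mathbb F_2^d$ and $w=2^{j+1-d}$, and let $\mathcal X$ consist of the linear subspaces of codimension $j$. Each subspace $Y$ of codimension $j+1$ defines an edge $c$, consisting of the $s=2^{j+1}-1$ members of $\mathcal X$ that contain it.

Put $\beta=1/\gamma\le1/3$. Let $q_c$ equal 1 on $Y$ and $\beta$ elsewhere, and put $\varphi=\beta\rho$.

The degree is $2^{d-j}-1$, and two vertices share at most one edge. We have $m=\Theta(2^{dj})$ and $|\mathcal E|=\Theta(2^{d(j+1)})=\Theta(m^{1+1/j})$.

Write $z(S)=w\sum_{\omega\in S}z_\omega$. The sets $Y$, $X$ and $\Omega$ have total weights $1$, $2$ and $s+1$. Therefore
$$\Delta(z,q_c)=1-z(Y)+\beta s+(1-2\beta)\,z(\Omega\setminus Y).$$
This gives (H2) with $R=1+\beta(s-2)$ and $K=s+1$. Distinct inputs intersect in weight at most 1, so Observation 4.1 gives (H4).

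For (H3), let $\hat z(\chi)=\mathbb E_\omega[z_\omega(-1)^{\chi\cdot\omega}]$. Call $\chi$ *large* if $|\hat z(\chi)|>\eta/2^{j+1}$. By Parseval's identity, there are $O_\eta(1)$ large vectors. Hence only $O_\eta(1)$ of the spaces $Y^\perp$ are spanned by large vectors.

Take any other $Y$. The large vectors in $Y^\perp$ lie in a hyperplane of $Y^\perp$, and this hyperplane equals $X^\perp$ for some $X\in c$. The numbers $z(Y)$ and $z(X\setminus Y)$ are the averages of $z$ on two cosets of $Y$. Fourier inversion gives
$$|z(Y)-z(X\setminus Y)|=2\,\Big|\sum_{\chi\in Y^\perp\setminus X^\perp}\hat z(\chi)\Big|\le\eta.$$

Put $u=1-z(Y)$, $v=1-z(X\setminus Y)$ and $e=z(\Omega\setminus X)$. Then $\Delta(X,z)=u+v+e$ and $|u-v|\le\eta$. Using $1-2\beta\ge\beta$,
$$\begin{aligned}
\Delta(z,q_c)-R&=u-(1-2\beta)v+(1-2\beta)e\\
&=\beta(u+v)+(1-\beta)(u-v)+(1-2\beta)e\\
&\ge\beta\Delta(X,z)-\eta\ \ge\ \varphi(z)-\eta.
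\end{aligned}$$
Thus $z$ exposes only $O_\eta(1)$ edges, which proves (H3).

### 4.3 Quadratic Functions: Rows (iii) and (iv)

Let $\Omega=\mathbb F_2^d$ and $w=2^{2-d}$. Let $\mathcal X$ consist of the $m=2^{d+1}$ affine functions, viewed as sets. Distinct members are at distance 2 or 4.

Take $h=1$ for row (iii) and $h=2$ for row (iv). Consider the functions
$$Y=\ell_0+\sum_{i=1}^h\ell_{2i-1}\ell_{2i},$$
where $\ell_0$ is affine and $\ell_1,\dots,\ell_{2h}$ are linearly independent linear functions. The identity
$$(-1)^{uv}=\tfrac12\big(1+(-1)^u+(-1)^v+(-1)^{u+v+1}\big)$$
gives $(-1)^Y=2^{-h}\sum_{X\in c}(-1)^X$, where $c$ is a set of $s=4^h$ affine functions with distinct linear parts. These sets are the edges, and $q_c=Y$.

Adding an affine function is an automorphism, so the hypergraph is regular. Choosing the $\ell_i$ uniformly gives a uniform edge. Any three fixed terms of its expansion then have uniformly random distinct linear parts. So for $i=2,3$, any $i$ given vertices lie together in an $O(m^{-i})$ fraction of the edges. In particular, (H1) holds.

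For a vector $z$, let $\alpha_X=\mathbb E_\omega[(1-2z_\omega)(-1)^{X(\omega)}]$. Then
$$\Delta(X,z)=2-2\alpha_X,\qquad \Delta(z,q_c)=2-2^{1-h}\sum_{X\in c}\alpha_X.$$
This gives (H2) with $R=2-2^{1-h}$ and $K=4$.

The numbers $\alpha_X$ come in opposite pairs, and the squares of the positive ones sum to at most 1. Let $\alpha_1\ge\alpha_2\ge0$ be the largest two. Since distinct inputs are at distance at least 2, we have $\alpha_1+\alpha_2\le1$. Define
$$\varphi(z)=2^{1-h}\Big(1-\sum_{i=1}^h\alpha_i\Big).$$

Only $O_\eta(1)$ inputs have $\alpha_X>\eta/16$. An edge containing at most $h$ of them has $\sum_{X\in c}\alpha_X\le\sum_{i\le h}\alpha_i+\eta$, so it is not exposed. This proves (H3) with $a=h+1$.

If $h=1$, then $\varphi=\rho/2$. For $\gamma\ge2$, Observation 4.1 gives (H4) with $b=3/2$.

If $h=2$, put $\xi=1-\alpha_1-\alpha_2$ and $\tau=1/12+\xi/4$. For $\gamma\ge1$,
$$\Delta(X,z)+\gamma\varphi(z)\ge\tfrac{11}6-2(\alpha_X-\tau)_+.$$
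We bound $\sum_X(\alpha_X-\tau)_+$. The two largest coefficients contribute at most $11/12$. Since $(\alpha-\tau)_+\le\alpha^2/(4\tau)$, the others contribute at most
$$\frac{1-\alpha_1^2-\alpha_2^2}{4\tau}\le\frac{1/2+\xi}{1/3+\xi}\le\frac32.$$
The total is at most $29/12$. Hence the sum in (H4) is at least
$$\frac{11m}6-2\cdot\frac m{16}\cdot\frac{29}{12}=\frac{49m}{32}=\frac{49}{48}Rm.$$
This completes the proof of Theorem 2. ∎

With an exact oracle, the subsets of Section 4.1 are also hard for randomized reductions. The proof is in Appendix A.

**Theorem 3.** *For $\gamma=1$ and small $\varepsilon>0$, every randomized reduction of ratio $3-\varepsilon$ needs $k^{1+\Omega(\varepsilon/\log(1/\varepsilon))}$ calls for infinitely many $k$, on inputs with $m=\Theta(k)$ and $n=k^{O(1)}$.*

## 5 $k$-Median Fair Consensus Clustering with Few Calls

In this section we match the exponent of the subspace construction.

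**Theorem 4.** *Fix $\eta\in(0,1/10)$, and let $\varepsilon>0$ be sufficiently small in terms of $\eta$. Put*
$$\sigma=200\varepsilon,\qquad L=\log(1/\sigma),\qquad \frac1\kappa=1-\frac{1+9\eta}L.$$
*For every $\gamma\ge1$, a deterministic reduction achieves ratio $\gamma+2-\varepsilon$ with $O(m^\kappa\log m\log n)$ calls, even if the inputs have weights. Its queries are computed in polynomial time and do not depend on $k$, $\gamma$, the weights or the constraint.*

**Description of the algorithm.** Let $\ell=\lceil1/\varepsilon\rceil$.

1. For each $\ell$-tuple $T$ of inputs, with repetition allowed, compute $f_T=\operatorname{Fit}(\operatorname{Maj}(T))$. Let $p_{T,u}$ be the fraction of entries of $T$ that differ from $f_T$ on the pair $u$, and let $R_T=\sum_up_{T,u}$.
2. Call $T$ *spread* if $R_T>0$ and $\sum_up_{T,u}^2\le\sigma R_T$. Say that a clustering $z$ *covers* $T$ if $\operatorname{dist}(z,f_T)\le(1-\eta)R_T$.
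3. Form the *pool* of all clusterings $\operatorname{Fit}(\operatorname{Maj}(f_T,f_{T'},f_{T''}))$, where $T,T',T''$ are spread and not necessarily distinct.
4. Start a list $\mathcal L$ with the $m$ inputs. While some spread tuple is uncovered, add the pool member that covers the most uncovered spread tuples.
5. Call the oracle on each member of $\mathcal L$, and return the best $k$ answers.

As in [6], the last step searches exhaustively, in time exponential in $k$.

**Analyzing the number of calls.** The following lemma shows that each greedy step makes enough progress.

**Lemma 5.1.** *Let $\mathcal T$ be a nonempty family of spread tuples with $R\le R_T\le(1+\eta)R$ for all $T\in\mathcal T$. Some pool member covers at least $\eta|\mathcal T|/m^\kappa$ of them.*

*Proof.* Throughout, $o(\cdot)$ refers to $\varepsilon\to0$ with $\eta$ fixed, uniformly over instances.

*Step 1: choosing a distribution.* Let $\mu_T$ be the distribution of a uniformly random entry of $T$. For a distribution $\pi$ on $\mathcal T$, let $P_\pi=\sum_T\pi(T)\mu_T$. Choose $\pi$ to maximize
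$$\Phi(\pi)=\operatorname{Ent}(\pi)-\kappa\operatorname{Ent}(P_\pi),$$
where $\operatorname{Ent}$ is Shannon entropy. Comparison with the uniform distribution gives $\Phi(\pi)\ge\log(|\mathcal T|/m^\kappa)$.

By first-order optimality, the function
$$\psi(T)=-\log\pi(T)+\kappa\sum_x\mu_T(x)\log P_\pi(x)$$
is constant on the support of $\pi$. Its average under $\pi$ is $\Phi(\pi)$, so that is its value. The second term of $\psi$ is nonpositive, and therefore $\pi(T)\le m^\kappa/|\mathcal T|$ for all $T$.

Let $\pi'$ be any distribution on the support of $\pi$, and write $\mathrm{KL}$ for relative entropy. Expanding the definitions gives
$$\Phi(\pi')=\mathbb E_{\pi'}\psi-\mathrm{KL}(\pi'\|\pi)+\kappa\,\mathrm{KL}(P_{\pi'}\|P_\pi).$$
Since $\Phi(\pi')\le\Phi(\pi)=\mathbb E_{\pi'}\psi$, we obtain
$$\mathrm{KL}(P_{\pi'}\|P_\pi)\le\kappa^{-1}\,\mathrm{KL}(\pi'\|\pi).\tag{4}$$

*Step 2: the centers are close to their majority.* Draw $T\sim\pi$ and then $x\sim\mu_T$. Let $g$ be the graph given by the coordinatewise majority of $f_T$ under $\pi$. For a pair $u$, put
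$$y_u=\Pr[(f_T)_u\ne g_u]\le\tfrac12,\qquad e_u=\mathbb E\,p_{T,u},\qquad v_u=\Pr[x_u\ne g_u].$$
Then
$$v_u\le y_u+e_u,\qquad\sum_ue_u\le(1+\eta)R,\qquad\sum_u\mathbb E\,p_{T,u}^2\le2\sigma R.$$

For a pair with $y_u>0$, let $\pi'$ be $\pi$ conditioned on $(f_T)_u\ne g_u$, and let $\delta_u=\mathbb E_{\pi'}p_{T,u}$. We have $\mathrm{KL}(\pi'\|\pi)=\log(1/y_u)$. The event $x_u\ne g_u$ has probability $1-\delta_u$ under $P_{\pi'}$ and $v_u$ under $P_\pi$. Data processing and (4) give
$$(1-\delta_u)\log(1/v_u)-h_2(\delta_u)\le\kappa^{-1}\log(1/y_u),$$
where $h_2$ is binary entropy.

If $\delta_u\le L^{-2}$, then both $\delta_u$ and $h_2(\delta_u)$ are $o(1/L)$. Since $\log(1/y_u)\ge1$, rearranging yields
$$\log\Big(1+\frac{e_u}{y_u}\Big)\ge\log\frac{v_u}{y_u}\ge\frac{1+8\eta}L\log\frac1{y_u}.\tag{5}$$

Put $\bar y=\sigma L^3=o(1)$, and split the pairs with $y_u>0$ into three classes.

- **$\delta_u>L^{-2}$.** By Jensen's inequality, $\mathbb E\,p_{T,u}^2\ge y_u\delta_u^2$. So these pairs have $\sum y_u\le2\sigma L^4R=o(R)$.
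- **$\delta_u\le L^{-2}$ and $y_u>\bar y$.** By (5), $e_u\ge(2^{1/L}-1)y_u\ge y_u/(2L)$. Hence $y_u\le y_u^2/\bar y\le4L^2\,\mathbb E\,p_{T,u}^2/\bar y$. These pairs have $\sum y_u\le8R/L=o(R)$.
- **$\delta_u\le L^{-2}$ and $y_u\le\bar y$.** Now $\log(1/y_u)\ge L-3\log L$, so (5) gives $1+e_u/y_u\ge2^{1+7\eta}\ge2+9\eta$. These pairs have $\sum y_u\le\frac{1+\eta}{1+9\eta}R\le(1-3\eta)R$.

Adding up, and using $y_u^2\le\bar y\,y_u$ in the last class, we get
$$\mathbb E\operatorname{dist}(g,f_T)=\sum_uy_u\le(1-3\eta+o(1))R,\qquad\sum_uy_u^2=o(R).$$

*Step 3: replacing $g$ by a pool member.* Every clustering differs from $g$ on some pair of each bad triangle of $g$. So the pairs with $y_u\ge1/3$ meet all bad triangles. There are at most $9\sum_uy_u^2=o(R)$ such pairs. By Fact 2.4, some clustering $z_0$ has $\operatorname{dist}(z_0,g)=o(R)$.

The majority of three independent copies of $f_T$ differs from $g$ on $u$ with probability at most $3y_u^2$. So some such majority $G$ has $\operatorname{dist}(G,g)=o(R)$. By Fact 2.3, the pool member $z=\operatorname{Fit}(G)$ satisfies
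$$\operatorname{dist}(z,g)\le5\operatorname{dist}(G,z_0)+\operatorname{dist}(z_0,g)=o(R).$$

Hence $\mathbb E\operatorname{dist}(z,f_T)\le(1-2\eta)R$. By Markov's inequality, $z$ covers $T$ with probability at least $1-\frac{1-2\eta}{1-\eta}\ge\eta$. Each tuple has probability at most $m^\kappa/|\mathcal T|$, so the lemma follows. ∎

**Analyzing the approximation factor.** We next show that the list serves every group of inputs, whatever its center is.

**Lemma 5.2.** *Let $\mu$ be a distribution on the inputs, let $f$ be a clustering, and put $R=\mathbb E_{x\sim\mu}\operatorname{dist}(x,f)$. Some $z\in\mathcal L$ satisfies*
$$\mathbb E_{x\sim\mu}\operatorname{dist}(x,z)+\gamma\operatorname{dist}(z,f)\le(\gamma+2-\varepsilon)R.\tag{6}$$

*Proof.* By the triangle inequality, (6) holds whenever $\operatorname{dist}(z,f)\le(1-\varepsilon)R$. Assume that no input satisfies (6). Then $R>0$, and every input is farther than $(1-\varepsilon)R$ from $f$.

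Let $p_u=\Pr_\mu[x_u\ne f_u]$. For $z\sim\mu$, the left side of (6) has mean $2\sum_up_u(1-p_u)+\gamma R$. Our assumption therefore gives $\sum_up_u^2<\varepsilon R/2$.

Draw $T\sim\mu^\ell$. Let $\hat p_u$ be the fraction of its entries that differ from $f$ on $u$, and let $\hat R=\sum_u\hat p_u$. The positive variable $\hat R-(1-\varepsilon)R$ has mean $\varepsilon R$. Also,
$$\mathbb E\sum_u\hat p_u^2\le\sum_up_u^2+R/\ell\le\tfrac32\varepsilon R.$$
By Markov's inequality and a union bound, some $T$ satisfies
$$(1-\varepsilon)R\le\hat R\le(1+2\varepsilon)R,\qquad\sum_u\hat p_u^2\le5\varepsilon R.$$

The majority of this tuple differs from $f$ only where $\hat p_u\ge1/2$, hence on at most $20\varepsilon R$ pairs. Fact 2.3 gives $\operatorname{dist}(f_T,f)\le100\varepsilon R$. Wherever $f_T$ and $f$ agree, $p_{T,u}=\hat p_u$. Thus
$$(1-101\varepsilon)R\le R_T\le(1+102\varepsilon)R,\qquad\sum_up_{T,u}^2\le105\varepsilon R\le\sigma R_T.$$

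So $T$ is spread, and some $z\in\mathcal L$ covers it. For small $\varepsilon$,
$$\operatorname{dist}(z,f)\le(1-\eta)(1+102\varepsilon)R+100\varepsilon R\le(1-\varepsilon)R,$$
and (6) follows. ∎

*Proof of Theorem 4.* The values $R_T$ of spread tuples lie in $[1/\ell,n^2]$. They fall into $O(\log n)$ ranges of the form $[R,(1+\eta)R]$. Apply Lemma 5.1 to the uncovered tuples in the range that contains the most of them. It shows that each greedy step covers an $\Omega(1/(m^\kappa\log n))$ fraction of the uncovered spread tuples. There are at most $m^\ell$ tuples, so $|\mathcal L|=O(m^\kappa\log m\log n)$.

Now group the inputs by their nearest optimal representative. For a group with representative $f$, apply Lemma 5.2 with $\mu$ proportional to the weights in the group. Since $f$ is fair, the oracle moves the resulting $z$ by at most $\gamma\operatorname{dist}(z,f)$. By (6), its answer serves the group at no more than $\gamma+2-\varepsilon$ times the cost of $f$. Summing over the groups proves the ratio. ∎

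*Proof of Theorem 1.* For the upper bound, replace the inputs by $O(k\operatorname{polylog}k)$ weighted inputs that preserve the cost of every $k$ clusterings within $1\pm\delta$. Such a set exists by Fact 2.6. It can be found deterministically by exhaustive search, which is slow but makes no oracle calls.

Apply Theorem 4 with $2\varepsilon$ in place of $\varepsilon$, choosing $\delta$ so that $\frac{1+\delta}{1-\delta}(\gamma+2-2\varepsilon)\le\gamma+2-\varepsilon$. This gives
$$\limsup_{\varepsilon\to0}\,(a(\varepsilon)-1)\log(1/\varepsilon)\le1+9\eta$$
for every $\eta\in(0,1/10)$.

For the lower bound, use Theorem 2(ii) with $j=\lceil\log(1/\varepsilon)\rceil+1$. Then $2/s<\varepsilon$, so $b>2-\varepsilon$ for a large enough constant $\gamma$. Hence $a(\varepsilon)\ge1+1/j$.

Finally, $j=4$ and $\gamma=4000$ give $b=(60/31)/1.00725>1.92$. Hence $a(0.08)\ge5/4$. ∎

## 6 Conclusion and Future Work

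A deterministic generic framework can beat $\gamma+2$ with $k^{1+\delta}\operatorname{polylog}(mn)$ calls for any $\delta>0$. The best improvement that it can guarantee for all $\gamma$ is $2^{-(1+o(1))/\delta}$ as $\delta\to0$. Ratios below $\gamma+49/48$ require at least the cubic number of calls that the framework of [6] already makes.

Three questions remain open. Our upper bound is asymptotic in $\varepsilon$, so it does not decide whether $5/4$ is the right exponent for $\gamma+1.92$. For a single fixed $\gamma$, we place the exponent only between $1+\Omega(\varepsilon)$ and $1+O(1/\log(1/\varepsilon))$. Finally, when $\gamma>1$, we do not know whether a randomized reduction can beat $\gamma+2$ with $k\operatorname{polylog}(mn)$ calls.

## A Missing Details from Section 4

*Proof of Theorem 3.* Apply the construction of Section 3 to the family of Section 4.1, with $\gamma=1$, a large constant $s$, and $\eta=1/s$. Put $\nu=2\ln s$, and now take $k=\lceil2\nu m/s\rceil$. Plant each edge $c$, that is, the set $Y_c=q_c\times[t]$, independently with probability $\nu/D$.

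*The optimum.* The expected number of planted edges is $\nu m/s$. With probability $1-o(1)$, their number lies between 1 and $k$.

An input lies in no planted edge with probability at most $e^{-\nu}=s^{-2}$. So with probability at least $0.9$, there are at most $10m/s^2$ such inputs. When both events hold, (1) and (H2) give
$$\mathrm{OPT}\le n\lambda m(1+20/s).$$

*What the calls reveal.* Each query exposes $O(1)$ edges, and (3) holds for every unexposed edge. By Claim 3.4, a fair clustering that is strictly closer than the base answer must have a cluster $A\cup Y_c$ with $c$ exposed. Each answer is therefore determined by which of the exposed edges are planted.

Treat the $k$ outputs as further queries. Conditioned on the history, a newly exposed edge is planted with probability $\nu/D$. With $Q$ calls, the expected number of exposed planted edges is thus $O((Q+k)/D)$. Suppose that $Q\le c_0mD$ for a small enough constant $c_0$. Then, with probability at least $0.99$, at most $m/s^2$ planted edges are exposed.

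*The cost of the outputs.* Assume that all outputs are fair, since otherwise the reduction fails. By Claim 3.3 and the proof of Observation 4.1, a base-fair output is at distance at least $H\lambda(3-3/s)$ from all inputs but one.

Any other output has a cluster $A\cup Y_c$ with $c$ planted, and it exposes $c$. By (2), it is at distance at least $3H\lambda$ from every input outside $c$.

Hence all but $k+m/s$ inputs pay at least $H\lambda(3-3/s)$. With probability at least $0.89-o(1)$, the ratio is at least $3-O((\log s)/s)$. This exceeds $3-\varepsilon$ for a suitable $s=O(\varepsilon^{-1}\log(1/\varepsilon))$. So for some fixed planted constraint, the reduction fails with probability above $1/3$. Since $mD=\Theta(k^{1+1/(s-1)})$, the theorem follows. ∎
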